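# A sharp stage barrier for Runge–Kutta schemes of optimal control problems with index 1 DAEs

Claude

*Autonomous unpublished manuscript*

**Abstract** Error estimates for Runge–Kutta discretizations of coercive optimal control problems with index 1 differential–algebraic equations (DAEs) hold once the mesh is fine enough. We determine how fine, in terms of the coercivity constant $\gamma\in(0,1]$, when each stage has its own control and algebraic variable. We construct a problem with uniformly bounded polynomial data whose discretization is unbounded below unless the total number of stages is at least $\frac12\gamma^{-1/2}-\frac12\gamma^{1/4}$. This holds for all consistent tableaux and all meshes. On this problem the implicit midpoint rule needs $\lceil\frac12\gamma^{-1/2}\rceil$ stages, whereas a fixed non-symplectic tableau with positive weights on a uniform mesh needs a number of order $1/\gamma$. The exponent $1/2$ is optimal for sufficiently smooth nonlinear problems. For $\kappa\ge2$ and mesh size $h\le c\sqrt\gamma$, the Gauss scheme with $\kappa+3$ stages has a local solution with error $O(h^\kappa)$, and the constants do not depend on $\gamma$.

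**Keywords** Optimal control · Differential–algebraic equation · Runge–Kutta schemes · Coercivity · Lower bounds

**Mathematics Subject Classification** 49M25 · 49K15 · 65L06 · 65L80

## 1 Introduction

A convergence theorem for a direct discretization asserts that the discrete problem has a local solution and that this solution is accurate. The accuracy can be improved by raising the order of the scheme. Existence is guaranteed only below some mesh size, which depends on the constant $\gamma$ in the second order sufficient condition. This constant is small if, for instance, a problem that is linear in the control is regularized by $\gamma\|u\|_2^2$ (cf. Alt et al. [1]). We ask how far the admissible mesh size can be improved by the choice of the scheme.

For ordinary differential equations, the Euler scheme was analyzed by Malanowski et al. [11], and Runge–Kutta schemes by Dontchev et al. [7] and Hager [9]. Bonnans and Laurent-Varin [3] and Sanz-Serna [17] relate the discrete necessary conditions to symplectic integration. For DAEs, Martens and Gerdts [13, 14] treat the implicit Euler scheme. Martens [12] obtains orders two and three for index 1 DAEs by discretizing the algebraic variable in the same way as the control. These error estimates are asymptotic. The example in [12, Sect. 6] has a parameter $\alpha$ for which $\gamma=(\alpha+4)/8$ tends to zero as $\alpha\downarrow-4$, but the dependence of the estimates on $\gamma$ is not studied there.

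Failures of particular schemes are known. Neuenhofen and Kerrigan [15] report them for collocation on singular arcs. Autran [2] shows that a first order discretization of a harvesting problem loses convexity when the control penalty is below a multiple of the step size. Zheng and Mei [19] study the opposite transfer, from discrete to continuous curvature. We are not aware of an earlier lower bound on the admissible discretization size that covers all Runge–Kutta schemes.

Our construction uses classical ideas. The matrix $b_ja_{jk}+b_ka_{kj}-b_jb_k$ governs the error in quadratic invariants (Burrage and Butcher [4], Cooper [6]). No Runge–Kutta method conserves all cubic invariants (Calvo et al. [5]), and Ranocha [16] proves an order barrier for discrete product rules. Finally, a commutator of matrices has trace zero and so cannot be the identity (cf. Wielandt [18] for bounded operators). Our main tool is a quantitative form of this last obstruction with a sharp constant.

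As in [12], we consider the problem

$$
\begin{aligned}
\text{Minimize}\quad&\varphi(x(1))\\
\text{subject to}\quad&\dot x=f(x,y,u),\quad 0=g(x,y,u)\quad\text{a.e. in }[0,1],\qquad x(0)=x^0,
\end{aligned}\tag{OCP}
$$

with $x\in W^{n_x}_{1,\infty}$, $y\in L^{n_y}_\infty$, $u\in L^{n_u}_\infty$, and $g$ taking values in $\mathbb R^{n_y}$. Given coefficients $a_{jk},b_j$ with $\sum_jb_j=1$ and a mesh size $h=1/N$, its discretization is

$$
\begin{aligned}
\text{Minimize}\quad&\varphi(x_N)\\
\text{subject to}\quad&x_{i+1}=x_i+h\sum_{j=1}^sb_jf(z_i^j,y_i^j,u_i^j),\qquad x_0=x^0,\\
&z_i^j=x_i+h\sum_{k=1}^sa_{jk}f(z_i^k,y_i^k,u_i^k),\qquad 0=g(z_i^j,y_i^j,u_i^j),
\end{aligned}\tag{DOCP}
$$

for $i=0,\dots,N-1$ and $j=1,\dots,s$. By a *general scheme* we mean the same construction on an arbitrary mesh, where each step may have its own tableau with real weights summing to one. We denote the total number of stages by $n$. For (DOCP) we have $n=sN$.

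We prove that the number of stages needed to guarantee a discrete local solution grows exactly like $\gamma^{-1/2}$, for problems with sufficiently smooth and uniformly bounded data.

Section 2 recalls the necessary conditions and the estimate of [12]. Section 3 contains the example and the main theorems. In Sect. 4 we prove a trace inequality and write the discretized example in matrix form. The theorems are proved in Sect. 5. Section 6 evaluates the bounds for the schemes tested in [12] and applies the trace argument to an index 2 problem. Section 7 lists what remains open, and Appendix 1 contains a quadrature estimate.

**Notation** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the order of symmetric matrices. We set $c_j:=\sum_ka_{jk}$, $t_i:=ih$, and $t_i^j:=t_i+c_jh$. For grid functions $w$ and, if all $b_j>0$, stage arrays $V=(v_i^j)$, let

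$$
\|w\|_{\infty,h}:=\max_i|w_i|,\qquad \|w\|_{1,\infty,h}:=\|w\|_{\infty,h}+\max_i\frac{|w_{i+1}-w_i|}{h},
$$

$$
\|V\|_{2,h}^2:=h\sum_{i,j}b_j|v_i^j|^2,\qquad\|V\|_\infty:=\max_{i,j}|v_i^j|.
$$

The argument $[t]$ indicates evaluation along the continuous solution, and $\Gamma$ is a generic constant.

## 2 Necessary conditions

Let $\mathcal H:=\lambda^\top f+\mu^\top g$. If $g_y'$ is non-singular along a local solution $(\hat x,\hat y,\hat u)$, there are multipliers $\hat\lambda,\hat\mu$ with (cf. [8, Theorem 3.4.3])

$$
\dot{\hat\lambda}=-\nabla_x\mathcal H[t],\qquad\hat\lambda(1)=\nabla\varphi(\hat x(1)),\qquad\nabla_y\mathcal H[t]=0,\qquad\nabla_u\mathcal H[t]=0.
$$

If all $b_j>0$, the Karush–Kuhn–Tucker (KKT) conditions of (DOCP) can be written as (cf. [9], [12, Sect. 2])

$$
\lambda_i=\lambda_{i+1}+h\sum_jb_j\nabla_x\mathcal H_i^j,\qquad
\nu_i^j=\lambda_{i+1}+h\sum_k\frac{b_ka_{kj}}{b_j}\nabla_x\mathcal H_i^k,\qquad
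\lambda_N=\nabla\varphi(x_N),\tag{1}
$$

together with $\nabla_y\mathcal H_i^j=0$ and $\nabla_u\mathcal H_i^j=0$. Here $\mathcal H_i^j$ is evaluated at $(z_i^j,y_i^j,u_i^j,\nu_i^j,\mu_i^j)$.

Following [12], we obtain grid values $(y_i,u_i,\mu_i)$ by solving

$$
g=0,\qquad\nabla_y\mathcal H=0,\qquad\nabla_u\mathcal H=0\qquad\text{at }(x,\lambda)=(x_i,\lambda_i)\tag{2}
$$

near the continuous solution. We measure the error by

$$
\mathcal E_h:=\|x-\hat x\|_{1,\infty,h}+\|\lambda-\hat\lambda\|_{1,\infty,h}+\|y-\hat y\|_{\infty,h}+\|u-\hat u\|_{\infty,h}+\|\mu-\hat\mu\|_{\infty,h}.
$$

Theorem 1 of [12] concerns smooth, coercive index 1 problems and schemes with positive weights that satisfy the order conditions of [9] for $\kappa\in\{2,3\}$. It states that, for sufficiently small $h$, (DOCP) has a local solution with $\mathcal E_h\le\Gamma h^\kappa$.

## 3 Assumptions and main theorems

We use the hypotheses of [12] with explicit constants and an arbitrary degree of smoothness. Let $r\ge2$ be an integer, $L\ge1$, and $0<\gamma\le1$.

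(*Smoothness*) (OCP) has a local solution $(\hat x,\hat y,\hat u)$ of class $C^r$. The functions $f,g$ are of class $C^r$ on the balls of radius $1/L$ around the points of this trajectory, and so is $\varphi$ around $\hat x(1)$. All these functions and their derivatives up to order $r$ are bounded by $L$.

(*Index 1*) $g_y'[t]$ is non-singular and $\|g_y'[t]^{-1}\|\le L$ for all $t\in[0,1]$.

(*Coercivity*) Let $v\in L_2^{n_u}$, and let $(\xi,\chi)$ solve the linearized DAE

$$
\dot\xi=f_x'[t]\xi+f_y'[t]\chi+f_u'[t]v,\qquad0=g_x'[t]\xi+g_y'[t]\chi+g_u'[t]v,\qquad\xi(0)=0.
$$

Then, with $\omega:=(\xi,\chi,v)$,

$$
\mathcal P(v):=\frac12\xi(1)^\top\nabla^2\varphi[1]\xi(1)+\frac12\int_0^1\omega^\top\nabla^2_{(x,y,u)}\mathcal H[t]\,\omega\,dt\ge\gamma\|v\|_2^2 .
$$

The lower bounds come from the following problem with five differential states, one algebraic variable and three controls:

$$
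\begin{aligned}
\text{Minimize}\quad&x_5(1)-2x_2(1)x_3(1)\\
\text{subject to}\quad&\dot x_1=1,\quad\dot x_2=u_2,\quad\dot x_3=u_3,\quad\dot x_4=x_2+x_1u_2,\\
&\dot x_5=\gamma|u|^2+2u_1y+2(u_2x_3+u_3x_2),\\
&0=x_1x_2-x_4-y,\qquad x(0)=0.
\end{aligned}\tag{E$_\gamma$}
$$

By the product rule, every feasible trajectory has $y=0$ and objective value $\gamma\|u\|_2^2$. The unique solution is therefore $\hat u=0$, $\hat y=0$, $\hat x=(t,0,0,0,0)$. Its multipliers are $\hat\lambda=(0,0,0,0,1)$ and $\hat\mu=0$. The same computation for the linearized DAE gives $\mathcal P(v)=\gamma\|v\|_2^2$. Since $g_y'=-1$, the three assumptions hold for every $r$, with $L$ independent of $\gamma$.

**Theorem 1** *Let (E$_\gamma$) be discretized by a general scheme with $n$ stages in total. If the discrete problem has a local solution or is bounded below, then*

$$
n\ge\frac1{2\sqrt\gamma}-\frac{\gamma^{1/4}}2 .
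$$

*If in addition all steps are explicit, then $n\ge1/\gamma$.*

For a tableau with positive weights define

$$
m_{jk}:=b_ja_{jk}+b_ka_{kj}-b_jb_k,\qquad M_*:=\big(m_{jk}/\sqrt{b_jb_k}\big)_{j,k=1}^s .
$$

The tableau is called symplectic if $M_*=0$.

**Theorem 2** *Consider (DOCP) for (E$_\gamma$) with a fixed tableau with positive weights.*

*(i) Let $M_*\ne0$. Then there is no local solution if $h>\gamma/\|M_*\|$. There is a unique solution if $h<\gamma/\Gamma$, where $\Gamma$ depends only on the tableau.*

*(ii) Let $M_*=0$. Then there is $\sigma\ge1/(4s^2)$, depending only on the tableau, such that a local solution exists if and only if $\sigma h^2\le\gamma$. For the implicit midpoint rule, $\sigma=1/4$.*

In particular, let $\gamma=1/(4m^2)$ with $m\in\mathbb N$. Then the least number of stages for which some general scheme has a local solution is exactly $m$, and it is attained by $m$ midpoint steps. The next theorem shows that no smooth problem is harder by more than a constant factor.

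**Theorem 3** *Let $\kappa\ge2$ be an integer, and let the three assumptions hold with $r=\kappa+5$. There are $c,\Gamma>0$, depending only on $\kappa,L,n_x,n_y,n_u$, with the following property. If $h\le c\sqrt\gamma$, then (DOCP) for the Gauss scheme with $s=\kappa+3$ stages has a strict local solution with*

$$
\mathcal E_h\le\Gamma h^\kappa .
$$

**Remark 1** (i) With more smoothness and more stages than in [12], the dependence on $\gamma$ can thus be removed from the error constant. No scheme removes it from the mesh restriction or improves the exponent $1/2$.

(ii) The control $u=0$ always gives a KKT point of the discretized example. When a bound in Theorem 1 is violated, this point is not a local minimizer.

(iii) The lower bounds use that the stage controls are independent variables, as in [9, 12]. They do not cover discretizations in which several stages share a control.

## 4 Trace inequality and abstract setting

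In the following proposition $A$ represents integration from $0$, $C$ multiplication by $t$, and $e$ the constant function. The matrices $M$ and $D$ are the defects in integration by parts and in the product rule. Both vanish for the corresponding operators on $L_2(0,1)$.

**Proposition 4** *Let $A,C\in\mathbb R^{n\times n}$ and $e\in\mathbb R^n$ satisfy $C=C^\top$, $|e|=1$, and $Ae=Ce$. Set*

$$
M:=A+A^\top-ee^\top,\qquad D:=CA-AC-A^2 .\tag{3}
$$

*If $\eta>0$, $\|D\|\le\eta^2$, and $M\succeq-\eta I$, then*

$$
2n\eta\ge1-\eta^{-1/2}|Me| .
$$

*Proof* We have $2\eta I+A+A^\top\succeq\eta I+ee^\top$. Hence $J:=(\eta I+A)^{-1}$ exists and

$$
J+J^\top=J(2\eta I+A+A^\top)J^\top\succeq\eta JJ^\top+Jee^\top J^\top .\tag{4}
$$

Put $\Sigma:=\eta^2I+D$. Since $J$ commutes with $A$, the trace of $J(CA-AC)$ vanishes. Therefore

$$
\operatorname{tr}(J\Sigma)=\operatorname{tr}\big(J(\eta^2I-A^2)\big)=\operatorname{tr}(\eta I-A)=n\eta-\tfrac12-\tfrac12\operatorname{tr}M .\tag{5}
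$$

If $M=0$, the matrix $\Sigma$ will turn out to be positive semidefinite, and then (4) and (5) give the claim. In general we have to account for the skew part of $D$.

Let $Q:=A+A^\top=ee^\top+M$. Substituting $A^\top=Q-A$ in $D^\top$ gives

$$
D^\top-D=Q(C+A)-(C+A^\top)Q.
$$

The hypothesis $Ce=Ae$ implies $(C+A^\top)e=e+Me$. Hence

$$
\begin{aligned}
D^\top-D&=MC-CM+M(A-ee^\top)-(A^\top-ee^\top)M\\
&=MC-CM+AM-MA^\top .
\end{aligned}
$$

Moreover,

$$
CJ-JC=-J(D+A^2)J=-J\Sigma J+(\eta I-A)J,\qquad A^\top J=(ee^\top+M-A)J .
$$

By cyclicity of the trace,

$$
\begin{aligned}
\operatorname{tr}\big(J(D^\top-D)\big)&=\operatorname{tr}\big((CJ-JC+JA-A^\top J)M\big)\\
&=\operatorname{tr}\big((I-J\Sigma J-ee^\top J-MJ)M\big).
\end{aligned}
$$

We add twice (5) to this equation. The terms $\operatorname{tr}M$ cancel, and we obtain

$$
2n\eta-1=T_1+T_2+\operatorname{tr}(\Sigma JMJ)+e^\top JMe,\tag{6}
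$$

where $T_1:=\operatorname{tr}\big(J(\Sigma+\Sigma^\top)\big)$ and $T_2:=\operatorname{tr}(MJM)$.

The bound $D^\top D\preceq\eta^4I$ is equivalent to $\Sigma^\top\Sigma\preceq\eta^2(\Sigma+\Sigma^\top)$. Together with (4) it yields

$$
T_1=\tfrac12\operatorname{tr}\big((J+J^\top)(\Sigma+\Sigma^\top)\big)\ge\frac1{2\eta}\|\Sigma J\|_F^2,
$$

$$
T_2=\tfrac12\operatorname{tr}\big(M(J+J^\top)M\big)\ge\frac\eta2\|MJ\|_F^2 .
$$

Thus $T_1+T_2\ge\|\Sigma J\|_F\|MJ\|_F\ge|\operatorname{tr}(\Sigma JMJ)|$, and (6) implies

$$
2n\eta-1\ge-|J^\top e|\,|Me|.
$$

Finally, let $\theta:=e^\top Je$. Testing (4) with $e$ gives $\eta|J^\top e|^2\le2\theta-\theta^2\le1$. □

We now put the discretized example into this setting. Number the stages of a general scheme consecutively. There are $\mathsf A\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$ with $\sum_pw_p=1$ such that the following holds. If $k\in\mathbb R^n$ collects the stage values of one component of $f$, and this component of $x^0$ is zero, then the corresponding state has the stage vector $\mathsf Ak$ and the final value $w^\top k$. For (DOCP),

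$$
w_{(i,j)}=hb_j,\qquad
\mathsf A_{(i,j),(l,k)}=\begin{cases}hb_k,&l<i,\\ha_{jk},&l=i,\\0,&l>i.\end{cases}\tag{7}
$$

Let $\mathbf 1$ be the vector of ones, $W:=\operatorname{diag}(w)$, and $C:=\operatorname{diag}(\mathsf A\mathbf 1)$. Let $u_1,u_2,u_3\in\mathbb R^n$ be the stage vectors of the controls in (E$_\gamma$). For every scheme the constraints can be solved successively:

$$
z_1=\mathsf A\mathbf 1,\quad z_2=\mathsf Au_2,\quad z_3=\mathsf Au_3,\quad z_4=(\mathsf A^2+\mathsf AC)u_2,\quad y=(C\mathsf A-\mathsf AC-\mathsf A^2)u_2,
$$

and these determine $z_5$. So the discrete problem is the unconstrained minimization of the quadratic form

$$
q(u)=\gamma\sum_{l=1}^3u_l^\top Wu_l+2u_1^\top W(C\mathsf A-\mathsf AC-\mathsf A^2)u_2+2u_3^\top(W\mathsf A+\mathsf A^\top W-ww^\top)u_2 .\tag{8}
$$

A quadratic form has a local minimizer if and only if it is nonnegative. Otherwise it is unbounded below.

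If all $w_p>0$, we set

$$
A:=W^{1/2}\mathsf AW^{-1/2},\qquad e:=W^{1/2}\mathbf 1.
$$

Then $|e|=1$ and $Ae=Ce$. We define $M$ and $D$ by (3).

## 5 Proofs of the main theorems

### 5.1 Lower bounds

**Lemma 1** *Let all $w_p>0$ and put $\rho:=\|D^\top D+M^2\|^{1/2}$. The discretization of (E$_\gamma$) has a local solution if and only if $\rho\le\gamma$. The solution is unique if $\rho<\gamma$.*

*Proof* In the variables $v_l:=W^{1/2}u_l$, the form (8) reads

$$
\gamma\big(|v_1|^2+|v_2|^2+|v_3|^2\big)+2\begin{pmatrix}v_1\\v_3\end{pmatrix}^{\!\top}\begin{pmatrix}D\\M\end{pmatrix}v_2 .
$$

The block matrix has norm $\rho$, so the smallest eigenvalue of this form is $\gamma-\rho$. □

*Proof of Theorem 1* By assumption $q\ge0$. Choosing $u_2=u_3=0$ shows that all $w_p\ge0$.

Suppose $w_p=0$. Let $u_1=0$ and let $u_2$ be supported at stage $p$. Then

$$
q(u)=\gamma u_3^\top Wu_3+2u_3^\top W\mathsf Au_2.
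$$

This is nonnegative for all such $u_2$ and all $u_3$ only if column $p$ of $W\mathsf A$ vanishes. Hence stages of weight zero influence neither the stages of positive weight nor the final state. We delete them. This leaves $q$ unchanged, does not increase $n$, and preserves explicitness. So we may assume that all $w_p>0$.

Lemma 1 now gives $\|D\|\le\gamma$ and $\|M\|\le\gamma\le\sqrt\gamma$. Proposition 4 with $\eta=\sqrt\gamma$ yields $2n\sqrt\gamma\ge1-\gamma^{3/4}$, which is the first claim.

For an explicit scheme $\operatorname{tr}A=0$. Thus $\operatorname{tr}M=-1$ and $\gamma\ge\|M\|\ge1/n$. □

*Proof of Theorem 2* By (7), $M$ is block diagonal with blocks $hM_*$.

Next we compute the entry of $C\mathsf A-\mathsf AC-\mathsf A^2$ at position $((i,j),(l,k))$. It is zero for $l>i$. For $l=i$ it is

$$
h^2\Big((c_j-c_k)a_{jk}-\sum_pa_{jp}a_{pk}\Big).
$$

For $l<i$ it is

$$
h^2\Big((i-l+c_j-c_k)b_k-(i-l-1)b_k-c_jb_k-\sum_pb_pa_{pk}\Big)=-h^2\sum_pm_{kp}.
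$$

The entries of $D$ are these numbers multiplied by $\sqrt{b_j/b_k}$. They are $O(h^2)$, so $\|D\|=O(h)$. Hence $h\|M_*\|\le\rho\le\Gamma h$, and Lemma 1 proves (i).

If $M_*=0$, then $M=0$ and $D$ is block diagonal with blocks $h^2D_*$, where $D_*$ is the matrix $D$ for $N=1$. So $\rho=\sigma h^2$ with $\sigma:=\|D_*\|$. Proposition 4 for $N=1$ gives $2s\eta\ge1$ for every $\eta>\sqrt\sigma$, that is, $\sigma\ge1/(4s^2)$. For the midpoint rule $a_{11}=c_1=\frac12$, and $D_*=-\frac14$. □

### 5.2 Upper bound

Let the assumptions of Theorem 3 hold, so that $s\ge5$ and $r=s+2$. In this subsection and in Appendix 1, all constants and smallness conditions depend only on $\kappa$, $L$ and the dimensions, unless $\gamma$ appears explicitly.

We use the following properties of the Gauss scheme (cf. [10, Sects. II.1 and IV.2]). It is a collocation method with $c_j\in(0,1)$ and $b_j>0$. Its quadrature formula is exact up to degree $2s-1$. It is symplectic, so $b_ka_{kj}/b_j=b_k-a_{jk}$.

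We first eliminate the algebraic variable. By the implicit function theorem there is $\epsilon>0$ such that, for $|x-\hat x(t)|\le\epsilon$ and $|u-\hat u(t)|\le\epsilon$, the equation $g=0$ has a locally unique solution $y=Y(t,x,u)$ near $\hat y(t)$. Its derivatives with respect to $(x,u)$ up to order $r$ are bounded by $\Gamma$. Put

$$
F(t,x,u):=f(x,Y(t,x,u),u),\qquad H(t,x,u,\lambda):=\lambda^\top F(t,x,u).
$$

The equation $\nabla_y\mathcal H=0$ determines $\mu=-\big(f_y'(g_y')^{-1}\big)^\top\lambda$. With this $\mu$, the gradients of $H$ and $\mathcal H$ with respect to $(x,u)$ agree. Moreover, the Hessian $\nabla^2H$ with respect to $(x,u)$ is the restriction of the Hessian of $\mathcal H$ to the kernel of $g'$. Therefore

$$
\mathcal P(v)=\frac12\xi(1)^\top\nabla^2\varphi[1]\xi(1)+\frac12\int_0^1\binom\xi v^{\!\top}\nabla^2H[t]\binom\xi v\,dt,\tag{9}
$$

where $\dot\xi=F_x'[t]\xi+F_u'[t]v$ and $\xi(0)=0$. Testing coercivity with controls supported on shrinking intervals gives

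$$
\nabla^2_{uu}H[t]\succeq2\gamma I\qquad\text{for all }t\in[0,1].\tag{10}
$$

The functions $F_x'[t]$ and $F_u'[t]$ are bounded in $C^{s+1}$, and $\nabla^2H[t]$ is bounded in $C^s$. Since $\dot{\hat\lambda}=-F_x'[t]^\top\hat\lambda$, the multiplier $\hat\lambda$ is bounded in $C^{s+2}$.

In (DOCP) we set $y_i^j=Y(t_i^j,z_i^j,u_i^j)$. We write $U:=(u_i^j)$ and $\bar U:=(\hat u(t_i^j))$.

**Lemma 2** *If $h$ and $\|U-\bar U\|_\infty$ are small, the state equations have a unique solution with all $|z_i^j-\hat x(t_i^j)|\le\epsilon$. It is a $C^2$ function of $U$. The adjoint equations (1) are then uniquely solvable, and for all $i,j$ the quantities*

$$
|x_i-\hat x(t_i)|,\qquad|z_i^j-\hat x(t_i^j)|,\qquad|\lambda_i-\hat\lambda(t_i)|,\qquad|\nu_i^j-\hat\lambda(t_i^j)|
$$

*are bounded by $\Gamma\big(\|U-\bar U\|_{2,h}+h^{s+1}\big)$.*

*Proof* The weights $a_{jk}$ and $b_k-a_{jk}$ integrate polynomials of degree $s-1$ exactly over $[0,c_j]$ and $[c_j,1]$, respectively. The weights $b_j$ are exact for degree $s$. Hence the values of $\hat x$ and $\hat\lambda$, with controls $\bar U$, satisfy the stage equations up to $O(h^{s+1})$ and the step equations up to $O(h^{s+2})$.

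Let $\delta_i:=|x_i-\hat x(t_i)|$ and $\beta_i:=\max_j|u_i^j-\hat u(t_i^j)|$. As long as $\delta_i\le\epsilon/2$, the stage equations define a contraction on the $\epsilon$-balls. Subtracting the equations for $\hat x$ gives

$$
|z_i^j-\hat x(t_i^j)|\le\Gamma(\delta_i+h\beta_i+h^{s+1}),\qquad\delta_{i+1}\le(1+\Gamma h)\delta_i+\Gamma h(\beta_i+h^{s+1}).
$$

Since $h\sum_i\beta_i\le\Gamma\|U-\bar U\|_{2,h}$, the discrete Gronwall lemma gives the bound for the states and, by induction, $\delta_i\le\epsilon/2$. Smoothness in $U$ follows from the implicit function theorem.

The equations (1) are linear in $(\lambda,\nu)$. The same argument applies to them backward in time, starting from $|\lambda_N-\hat\lambda(1)|\le\Gamma\delta_N$, with $\beta_i$ replaced by $\beta_i+\max_j|z_i^j-\hat x(t_i^j)|$. □

For a stage array $V$, let $\xi_i,\zeta_i^j$ be the grid and stage values of the Gauss scheme for the linear equation in (9), with stage controls $v_i^j$. For small $h$, the Gronwall argument above gives

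$$
\max_i|\xi_i|+\max_{i,j}|\zeta_i^j|\le\Gamma\|V\|_{2,h}.\tag{11}
$$

Define

$$
\mathcal P_h(V):=\frac12\xi_N^\top\nabla^2\varphi[1]\xi_N+\frac h2\sum_{i,j}b_j\binom{\zeta_i^j}{v_i^j}^{\!\top}\nabla^2H[t_i^j]\binom{\zeta_i^j}{v_i^j}.
$$

**Lemma 3** *For small $h$ and all $V$ we have $\mathcal P_h(V)\ge(\gamma-\Gamma h^2)\|V\|_{2,h}^2$.*

The proof is given in Appendix 1.

*Proof of Theorem 3* We use the following elementary fact twice.

(∗) Let $\psi$ be a $C^2$ function with $\psi''\succeq\gamma I$ on a closed Euclidean ball of radius $R$. Suppose its gradient at the center has norm $G<\gamma R/2$. Then $\psi$ has exactly one stationary point in the ball. This point is a strict minimizer and lies within $G/\gamma$ of the center.

Indeed, the values on the boundary exceed the value at the center, and the gradient is strongly monotone.

Let $\Phi(U):=\varphi(x_N)$ be the reduced objective from Lemma 2. Regard the stage derivatives $k_i^j$ as variables, so that $x_N$ and $z_i^j$ are affine functions of them. The equations (1) say that the Lagrangian

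$$
\varphi(x_N)+h\sum_{i,j}b_j(\nu_i^j)^\top\big(F(t_i^j,z_i^j,u_i^j)-k_i^j\big)
$$

is stationary with respect to $k$. This has two consequences:

- The gradient of $\Phi$, in the inner product of $\|\cdot\|_{2,h}$, has the components $\nabla_uH(t_i^j,z_i^j,u_i^j,\nu_i^j)$.
- The form $\frac12\Phi''(U)(V,V)$ is $\mathcal P_h(V)$ with $F_x'$, $F_u'$, $\nabla^2H$ and $\nabla^2\varphi$ evaluated at the discrete variables.

By Lemma 2, this change of arguments perturbs the coefficients by $O(\|U-\bar U\|_\infty+h^{s+1})$. By (11) and the Gronwall lemma, it perturbs $\xi_i$ and $\zeta_i^j$ by the same amount times $\|V\|_{2,h}$. Hence

$$
\|\nabla\Phi(\bar U)\|_{2,h}\le\Gamma h^{s+1},
$$

$$
\Big|\tfrac12\Phi''(U)(V,V)-\mathcal P_h(V)\Big|\le\Gamma\big(\|U-\bar U\|_\infty+h^{s+1}\big)\|V\|_{2,h}^2 .
$$

Choose $\tau>0$ small, then $c\in(0,1]$ small, and let $h\le c\sqrt\gamma$. Lemma 3 gives

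$$
\Phi''(U)(V,V)\ge\gamma\|V\|_{2,h}^2\qquad\text{whenever }\|U-\bar U\|_\infty\le\tau\gamma .
$$

This set contains the $\|\cdot\|_{2,h}$-ball around $\bar U$ of radius $R:=\tau\gamma\,(h\min_jb_j)^{1/2}$. Since $h^{s+1/2}\le h^4\le c^4\gamma^2$, we have $\Gamma h^{s+1}<\gamma R/2$ for small $c$. By (∗), $\Phi$ has a strict local minimizer $U$ with

$$
\|U-\bar U\|_{2,h}\le\Gamma\frac{h^{s+1}}\gamma,\qquad\|U-\bar U\|_\infty\le\Gamma\frac{h^{s+1/2}}\gamma\le\Gamma h^{s-3/2}.
$$

The states and algebraic variables are locally determined by $U$. So we obtain a strict local solution of (DOCP), with multipliers given by (1) and the formula for $\mu$.

By Lemma 2, the grid and stage errors in $x$ and $\lambda$ are at most $\Gamma h^{s+1}/\gamma\le\Gamma h^{s-1}$. Inserting these bounds and the bound for $\|U-\bar U\|_\infty$ into the step equations shows that the errors in the difference quotients are $O(h^{s-3/2})$.

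It remains to solve (2), which amounts to $\nabla_uH(t_i,x_i,u,\lambda_i)=0$. The error in $(x_i,\lambda_i)$ is at most $\Gamma h^{s+1}/\gamma\le\Gamma c^6\gamma^2$, because $s\ge5$. For small $\tau$ and $c$, (10) therefore shows that $u\mapsto H(t_i,x_i,u,\lambda_i)$ has a Hessian $\succeq\gamma I$ on the ball of radius $\tau\gamma$ around $\hat u(t_i)$. Its gradient at the center has norm at most $\Gamma h^{s+1}/\gamma<\tau\gamma^2/2$. By (∗) there is a unique solution $u_i$ in this ball, and

$$
|u_i-\hat u(t_i)|\le\Gamma h^{s+1}\gamma^{-2}\le\Gamma h^{s-3}=\Gamma h^\kappa .
$$

The values $y_i$ and $\mu_i$ are Lipschitz functions of $(x_i,u_i,\lambda_i)$ and satisfy the same bound. □

## 6 Examples

The experiments in [12] use the Heun scheme and the two-stage Radau IA scheme. Their matrices $(m_{jk})$ are, respectively,

$$
-\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad\text{with }b=\big(\tfrac12,\tfrac12\big),\qquad\frac1{16}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad\text{with }b=\big(\tfrac14,\tfrac34\big).
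$$

Thus $\|M_*\|=1$ for Heun and $\|M_*\|=\frac13$ for Radau IA. Table 1 lists the resulting bounds.

**Table 1** Number of stages needed for a local solution of the discretized problem (E$_\gamma$)

| Scheme | Necessary condition | Value for $\gamma=10^{-4}$ |
|---|---|---|
| Heun, uniform mesh | $n\ge2/\gamma$ | $n\ge20000$ |
| Radau IA, uniform mesh | $n\ge2/(3\gamma)$ | $n\ge6668$ |
| Any explicit general scheme | $n\ge1/\gamma$ | $n\ge10000$ |
| Implicit midpoint, uniform mesh | $n\ge\frac12\gamma^{-1/2}$ (also sufficient) | $n\ge50$ |
| Any general scheme | $n\ge\frac12\gamma^{-1/2}-\frac12\gamma^{1/4}$ | $n\ge50$ |

The extension to index 2 is left open in [12]. If the control may enter the algebraic equation, as it does in (OCP), the trace argument excludes an extension under the same coercivity condition. Consider the problem

$$
\begin{aligned}
\text{Minimize}\quad&x_4(1)\\
\text{subject to}\quad&\dot x_1=1,\quad\dot x_2=y_1,\quad\dot x_3=y_2+x_1y_1,\quad\dot x_4=u^2-2(y_2-u)^2,\\
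&0=x_2-u,\quad0=x_3-x_1x_2,\qquad x(0)=0.
\end{aligned}\tag{12}
$$

Here $g_y'=0$ and $g_x'f_y'=I$, so the DAE has index 2. Differentiating the second algebraic equation gives $y_2=x_2=u$. The objective therefore equals $\|u\|_2^2$, and $\hat u=0$ is the unique optimal control. With the multipliers $\hat\lambda=(0,0,0,1)$ and $\hat\mu=0$ we find $\mathcal P(v)=\|v\|_2^2$ on the solutions of the linearized DAE.

**Proposition 5** *For every general scheme with positive weights, the discretization of (12) is unbounded below and has no local solution.*

*Proof* Multiply the stage vectors by $W^{1/2}$. The discrete problem is then to minimize $|u|^2-2|y_2-u|^2$ on the subspace

$$
Ay_1=u,\qquad A(y_2+Cy_1)=Cu .
$$

It suffices to find a negative value. If $A$ is singular, take $u=y_1=0$ and $0\ne y_2\in\ker A$. Otherwise $u$ is free, and $y_2-u=Tu$ with $T:=A^{-1}C-CA^{-1}-I$. Since $\operatorname{tr}T=-n$, we have $\|T\|\ge1$. So some $u\ne0$ has objective value at most $-|u|^2$. □

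In this example coercivity gives no control of $y_1=\dot u$. Proposition 5 makes no statement about index 2 constraints of the form $0=g(x)$.

## 7 Conclusions

For sufficiently smooth index 1 problems with bounded data, Runge–Kutta schemes with independent stage controls need a number of stages of order $\gamma^{-1/2}$ before a discrete local solution is guaranteed, and Gauss schemes achieve this order. On the example (E$_\gamma$), no choice of order, tableau or mesh saves more than one stage over the implicit midpoint rule. The two schemes tested in [12] need a number of order $1/\gamma$.

We have not determined the best constant in front of $\gamma^{-1/2}$ for the whole problem class. Nor have we determined the exact mesh restriction for a given low order scheme on nonlinear problems, which may be more severe than in Theorem 2.

## Appendix 1: Taylor expansions

We prove Lemma 3. Let $v$ be the piecewise polynomial of degree at most $s-1$ with $v(t_i^j)=v_i^j$. Exactness of the quadrature gives $\|v\|_2=\|V\|_{2,h}$. Let $p$ be the collocation solution. It is continuous and piecewise polynomial of degree at most $s$, with $p(t_i)=\xi_i$ and $p(t_i^j)=\zeta_i^j$. Its residual

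$$
\delta:=F_x'[t]p+F_u'[t]v-\dot p
$$

vanishes at all $t_i^j$.

Let $\omega_i$ be the supremum of $|p|+|\dot p|+|v|$ on $(t_i,t_{i+1})$. By (11) and the equivalence of norms for polynomials,

$$
\omega_i\le\Gamma\big(\|V\|_{2,h}+\max_j|v_i^j|\big),\qquad h\sum_i\omega_i^2\le\Gamma\|V\|_{2,h}^2 .\tag{13}
$$

On $(t_i,t_{i+1})$ we write $p=\xi_i+\pi$, where $\pi=O(h\omega_i)$ has degree at most $s$. We write each coefficient matrix $K(t)$ as

$$
K(t)=K_0+(t-t_i)K_1+O(h^2).
$$

First we compare the states. Keeping only $K_0$ and $\xi_i$ in the two products shows that $\delta$ is a polynomial of degree at most $s-1$ up to $O(h\omega_i)$. Since $\delta$ vanishes at the $s$ nodes, it follows that $\delta=O(h\omega_i)$. Keeping all terms except $(t-t_i)K_1\pi$ and the remainders shows that $\delta$ is a polynomial of degree at most $s$ up to $O(h^2\omega_i)$. The quadrature is exact for this polynomial and gives zero for $\delta$. Hence

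$$
\int_{t_i}^{t_{i+1}}\delta\,dt=O(h^3\omega_i).
$$

For $\Delta(t):=\int_0^t\delta$, these two estimates and (13) yield

$$
\|\Delta\|_2+|\Delta(1)|\le\Gamma h^2\|V\|_{2,h}.
$$

Let $\xi$ be the state belonging to $v$ in (9). The function $d:=\xi-p-\Delta$ solves $\dot d=F_x'[t](d+\Delta)$ with $d(0)=0$. By Gronwall's lemma $\|d\|_\infty\le\Gamma\|\Delta\|_2$, and so

$$
\|\xi-p\|_2+|\xi(1)-p(1)|\le\Gamma h^2\|V\|_{2,h}.
$$

Consequently, replacing $\xi$ by $p$ in (9) changes the value by $O(h^2\|V\|_{2,h}^2)$.

Next we estimate the quadrature error. With $K$ the respective block of $\nabla^2H[t]$, the three types of terms in the integrand satisfy

$$
\begin{aligned}
v^\top Kv&=v^\top\big(K_0+(t-t_i)K_1\big)v+O(h^2\omega_i^2),\\
p^\top Kv&=p^\top K_0v+(t-t_i)\,\xi_i^\top K_1v+O(h^2\omega_i^2),\\
p^\top Kp&=\xi_i^\top\big(K_0+(t-t_i)K_1\big)\xi_i+2\xi_i^\top K_0\pi+O(h^2\omega_i^2).
\end{aligned}
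$$

The polynomials on the right have degree at most $2s-1$. Thus the quadrature error on step $i$ is $O(h^3\omega_i^2)$. Summing with (13) gives

$$
|\mathcal P_h(V)-\mathcal P(v)|\le\Gamma h^2\|V\|_{2,h}^2 .
$$

Since $\mathcal P(v)\ge\gamma\|V\|_{2,h}^2$, the lemma follows. □

## References

1. Alt, W., Schneider, C., Seydenschwanz, M.: Regularization and implicit Euler discretization of linear-quadratic optimal control problems with bang-bang solutions. Appl. Math. Comput. **287–288**, 104–124 (2016)
2. Autran, A.: Quadrature-induced local minima in structure-preserving Lotka–Volterra control. arXiv:2611.20131 (2026)
3. Bonnans, J.F., Laurent-Varin, J.: Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
4. Burrage, K., Butcher, J.C.: Stability criteria for implicit Runge–Kutta methods. SIAM J. Numer. Anal. **16**, 46–57 (1979)
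5. Calvo, M.P., Iserles, A., Zanna, A.: Numerical solution of isospectral flows. Math. Comput. **66**, 1461–1486 (1997)
6. Cooper, G.J.: Stability of Runge–Kutta methods for trajectory problems. IMA J. Numer. Anal. **7**, 1–13 (1987)
7. Dontchev, A.L., Hager, W.W., Veliov, V.M.: Second-order Runge–Kutta approximations in control constrained optimal control. SIAM J. Numer. Anal. **38**, 202–226 (2000)
8. Gerdts, M.: Optimal Control of ODEs and DAEs. De Gruyter, Berlin (2012)
9. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**, 247–282 (2000)
10. Hairer, E., Lubich, C., Wanner, G.: Geometric Numerical Integration, 2nd edn. Springer, Berlin (2006)
11. Malanowski, K., Büskens, C., Maurer, H.: Convergence of approximations to nonlinear optimal control problems. In: Fiacco, A.V. (ed.) Mathematical Programming with Data Perturbations. CRC Press, Boca Raton (1997)
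12. Martens, B.: Error estimates for Runge–Kutta schemes of optimal control problems with index 1 DAEs. Comput. Optim. Appl. **86**, 1299–1325 (2023)
13. Martens, B., Gerdts, M.: Convergence analysis of the implicit Euler-discretization and sufficient conditions for optimal control problems subject to index-one differential–algebraic equations. Set-Valued Var. Anal. **27**, 405–431 (2019)
14. Martens, B., Gerdts, M.: Convergence analysis for approximations of optimal control problems subject to higher index differential–algebraic equations and mixed control-state constraints. SIAM J. Control Optim. **58**, 1–33 (2020)
15. Neuenhofen, M.P., Kerrigan, E.C.: Dynamic optimization with convergence guarantees. arXiv:1810.04059 (2018)
16. Ranocha, H.: Mimetic properties of difference operators: product and chain rules as for functions of bounded variation and entropy stability of second derivatives. arXiv:1805.09126 (2018)
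17. Sanz-Serna, J.M.: Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more. SIAM Rev. **58**, 3–33 (2016)
18. Wielandt, H.: Über die Unbeschränktheit der Operatoren der Quantenmechanik. Math. Ann. **121**, 21 (1949)
19. Zheng, D., Mei, W.: A posteriori second-order guarantees for Bolza problems via collocation. arXiv:2604.05811 (2026)
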